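# AUCSwap: Optimal Rates for Realizable Pixel-level Long-tail AUC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Area Under the ROC Curve (AUC)* is popular in long-tail learning because its value does not depend on class frequencies. We ask whether the cost of *learning* it does. We study one-vs-one pixel-level AUC with a fixed number of classes and $N$ independent images, whose pixels may be arbitrarily dependent.

Suppose that the labels are realized by a known class of masks and that every class has an effective count of at least order $\log N$. We show that one combinatorial quantity, the *swap density*, determines the minimax AUC risk up to constants, provided that every pair of classes admits a swap. For two classes and finite dimension, exactly three rates occur: $1/n_{\rm tail}$, $1/n_{\rm head}$ and $1/(n_{\rm tail}n_{\rm head})$. They persist under label noise, up to a multiple of the noise level.

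For a fixed realizable distribution, every finite-dimensional class can be learned with AUC risk $o(1/N)$, which is impossible in general for pixel error. For closed classes on countable domains, we classify the learning curves completely: they are exponential, $1/N^2$, $o(1/N)$, or arbitrarily slow. The results are statistical, and our learners need not be computationally efficient.

## 1 Introduction

In semantic segmentation, a few head classes fill most of the pixels, while tail classes appear in few images. Han et al. [1] proposed to train in this regime with a pixel-level AUC loss. They separate inner-image from inter-image pairs and report a generalization rate $\widetilde O(\tau/\sqrt N)$, where $\tau$ measures imbalance.

The metric was chosen because it ignores class frequencies, yet this bound and its instance-level predecessors [2, 5] deteriorate with the rarest class. An upper bound cannot tell whether the cause is the proof, the algorithm or the problem.

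> *For a given model class, what is the best AUC attainable from $N$ images, and when does it stop depending on the size of the tail?*

We answer this question in the realizable case. A classifier is forced to err when one pixel is ambiguous. A comparison is forced to err only when two pixels can **exchange** their labels. Population AUC compares pixels from independent images, so this can be a product of two rare events.

There are two obstacles to making this exact. Standard uniform-convergence bounds do not resolve errors below $1/N$, so we count exchanges in a graph instead. The graph yields pairwise comparisons, which may be cyclic, whereas a segmenter must output scores. We therefore give a conversion from comparisons to scores whose additive loss is only of order $1/N^2$.

Our contributions are as follows:

- We characterize the realizable minimax AUC risk by the swap density, for every nondegenerate mask class and every long-tail profile with at least logarithmic counts (Theorem 1).
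- For finite-dimensional nondegenerate classes, we identify exactly which class counts limit AUC at first order. The upper bound tolerates label noise (Theorem 2).
- For fixed realizable distributions, we prove the rate $o(1/N)$ for all finite-dimensional classes (Theorem 3). We also classify all learning curves of closed classes on countable domains (Theorem 4).

## 2 Related Work

### 2.1 Generalization of AUC

Uniform convergence and learnability for binary AUC are studied in [2, 3]. Clémençon et al. [4] obtain rates up to order $1/n$ under variance conditions. Multi-class AUC is treated in [5] and pixel-level AUC in [1], which uses the dependency-graph methods surveyed in [6]. These works allow general noise, and several concern surrogate losses, so their bounds are not directly comparable with ours. To our knowledge, the optimal realizable AUC risk of a general class has not been characterized.

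Balcan et al. [7] turn comparisons into a ranking of a given test set by counting wins. Lemma 5 adapts this idea to unseen pixels and several classes.

### 2.2 Optimal Rates in Learning Theory

Prediction by graph orientation is due to Haussler, Littlestone and Warmuth [8]. Graph density characterizes multi-class learning [9], and noisy versions of the method go back to [10]. The density of graphs with two-coordinate edges was studied combinatorially in [11].

Our star numbers are directed, anchored versions of the star number of [12]. They are related to learning with one-sided error [13] and to selective classification [14].

Theorem 3 uses the shattering argument that Hanneke [15] devised for active learning. Theorem 4 follows the universal-rates program [16, 17], including its random-branch lower bounds, and uses countable decompositions as in [18]. For binary classification, the possible rates are exponential, $1/N$ and arbitrarily slow [16].

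## 3 Preliminaries

### 3.1 Pixel-level Learning Framework

Each pixel has a descriptor in a space $\mathcal X$, such as its surrounding patch, and a label in $[K]$, where $K\ge2$. We take $\mathcal X$ countable except in Theorem 3.

An *image* is a finite list of labeled pixels, with at most $M_c$ pixels of class $c$. The caps $M_c\ge1$ are known. Training images are $N$ independent draws from a law $\mathcal D$, and nothing is assumed about dependence inside an image.

If $\nu_c$ is the number of class-$c$ pixels in an image, the class distribution is
$$P_c(A)=\frac{\mathbb E\,\#\{\text{class-}c\text{ pixels with descriptor in }A\}}{\mathbb E\,\nu_c}.$$
We always assume $\mathbb E\nu_c>0$. The law has *profile* $\mathbf p\in(0,1]^K$ if $\mathbb E\nu_c\ge p_cM_c$ for all $c$. We call $n_c=Np_c$ the *effective count* of class $c$. The imbalance factor $\tau$ of [1] corresponds to $1/\min_c p_c^2$.

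A *mask class* is a set $\mathcal H\subseteq[K]^{\mathcal X}$. The law is *realizable* if some $h^*\in\mathcal H$ labels all pixels correctly almost surely. The *dimension* $d$ of $\mathcal H$ is the largest size of a set on which, for some $a\ne b$, the class realizes all labelings with values in $\{a,b\}$.

### 3.2 AUC Risk

For a scorer $f=(f^{(1)},\dots,f^{(K)})$ and independent $X_c\sim P_c$, let
$$L_{ab}(f)=\mathbb P\big(f^{(a)}(X_a)\le f^{(a)}(X_b)\big),\qquad L(f)=\operatorname*{avg}_{a\ne b}L_{ab}(f)=1-AUC^{ovo}(f).$$
A learner may be randomized and may output any scorer $\hat f$. The minimax risk is
$$\mathcal R(N,\mathbf p)=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \mathbb E\,L(\hat f),$$
where $\mathcal D$ ranges over realizable laws with profile $\mathbf p$.

## 4 Optimal Rates for Pixel-level AUC

Symbols are collected in Appendix A, and all proofs are in Appendices B–D.

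### 4.1 Swap Density and the Minimax Risk

An *anchor* is a tuple $w\in\mathcal X^K$, representing one known pixel of each class. Put $\mathcal H_w=\{h\in\mathcal H:h(w_c)=c\text{ for all }c\}$.

**Definition 1 (Swap density).** Let $S\subset\mathcal X$ be finite and disjoint from $w$. The graph $G_{ab}(w,S,\mathbf n)$ is defined as follows.

- Its vertices are the restrictions of masks in $\mathcal H_w$ to $S$ that have at most $n_c$ points of each class $c$.
- Two vertices are adjacent if they differ at exactly two points, whose labels change from $(a,b)$ to $(b,a)$.

The swap density $D_{ab}(\mathbf n)$ is the supremum of $|E|/|V|$ over nonempty subgraphs of these graphs, or $0$ if there are none.

We call $\mathcal H$ *nondegenerate* if, for every $a\neq b$, one of these graphs has an edge. Restricting to the two swapped points then gives $D_{ab}(\mathbf n)\ge1/2$ whenever all $n_c\ge1$.

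**Theorem 1 (Minimax AUC risk).** *Let $N\ge2$ and $\min_cn_c\ge32K\ln N$. For every mask class,*
$$\frac1{16K^2}\operatorname*{avg}_{a\ne b}\frac{D_{ab}(\mathbf n)}{n_an_b}\ \le\ \mathcal R(N,\mathbf p)\ \le\ 1440K^3\operatorname*{avg}_{a\ne b}\frac{1+D_{ab}(\mathbf n)}{n_an_b}.$$
*If $\mathcal H$ is nondegenerate, the two sides match up to a factor depending only on $K$.*

The constants do not involve the mask class, the imbalance or the image resolution. Algorithm 1 attains the upper bound.

> **Algorithm 1: AUCSwap**
>
> 1. Thin the images into independent pixels from each $P_c$ (Lemma 3).
> 2. Divide these pixels into an anchor, a training sample and a reference sample.
> 3. Compare two new pixels by the orientation of their swap edge (Lemma 4).
> 4. Score a pixel by comparing it with the reference sample (Lemma 5).

### 4.2 When the Tail Matters

**Definition 2 (Directed star number).** Let $s_{a\to b}$ be the supremum of all $q$ for which there are an anchor $w$, points $x_1,\dots,x_q$ and masks $h_1,\dots,h_q\in\mathcal H_w$ such that
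$$h_i(x_i)=b,\qquad h_i(x_j)=a\quad(j\ne i).$$
Class $b$ is *hard* if $s_{a\to b}=\infty$ for some $a\ne b$.

Thus a pixel of a hard class can hide among arbitrarily many pixels of another class.

**Proposition 1.** *Let all $n_c\ge1$ and put $\sigma_{ab}=\min\{s_{a\to b},\lfloor n_a\rfloor\}$. If $d<\infty$, then $D_{ab}(\mathbf n)\le d(\sigma_{ab}+\sigma_{ba})$. For every class,*
$$\frac{\max\{\sigma_{ab},\sigma_{ba}\}-1}{2}\le D_{ab}(\mathbf n)\le\frac{\sigma_{ab}\sigma_{ba}}2.$$

**Theorem 2 (Sensitivity to the tail).** *Let $d<\infty$, $N\ge 2$ and $\min_cn_c\ge32K\ln N$. Define*
$$\psi(\mathbf n)=\sum_{b\ \rm hard}\frac1{n_b}+\sum_{a\ne b}\frac1{n_an_b}.$$
*There is a learner such that every law with profile $\mathbf p$, realizable or not, satisfies*
$$\mathbb E\,L(\hat f)\le C\big(\eta+\psi(\mathbf n)\big),\qquad \eta=\inf_{h\in\mathcal H}\max_cP_c(h\ne c).$$
*Here $C$ depends only on $K$, $d$ and the finite star numbers. If $\mathcal H$ is nondegenerate, then $\mathcal R(N,\mathbf p)\ge c_K\,\psi(\mathbf n)$ for some $c_K>0$ depending only on $K$.*

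**Remark 1.** Take $K=2$, $p_{\rm head}=1$ and $p_{\rm tail}=\tau^{-1/2}$. Under the assumptions of Theorem 2, a nondegenerate class has one of three minimax rates.

| Condition | Minimax AUC risk |
|---|---|
| The tail class is hard | $\Theta(\sqrt\tau/N)$ |
| Only the head class is hard | $\Theta(1/N)$, independent of imbalance |
| Neither class is hard | $\Theta(\sqrt\tau/N^2)$ |

### 4.3 Learning Curves

A minimax lower bound may use a different law for each $N$. When the law is fixed, the rate $1/N$ can always be beaten in finite dimension.

**Theorem 3.** *Let $\mathcal X$ be any measurable space and let $d<\infty$. Assume, as is customary in VC theory, that the events defined by consistency and shattering are measurable. There is one learner such that, for every realizable $\mathcal D$,*
$$N\cdot\mathbb E\,L(\hat f)\to0.$$

For the full classification, call a class *nested* if, for each $c$, its sets $h^{-1}(c)$ are totally ordered by inclusion. Let $\mathcal H^+$ consist of the masks in $\mathcal H$ that use all $K$ labels.

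**Theorem 4 (Four learning curves).** *Let $\mathcal X$ be countable and let $\mathcal H$ be closed under pointwise limits. The first applicable case below holds. All laws are realizable, and constants in upper bounds may depend on the law.*

1. *If $\mathcal H^+$ is a countable union of nested classes, some learner has $\mathbb EL(\hat f)\le Ce^{-cN}$ for every law.*
2. *If it is a countable union of classes with finite star numbers, some learner has $\mathbb EL(\hat f)=O(N^{-2})$ for every law. Every learner has a law with $\limsup N^2\,\mathbb EL(\hat f)>0$.*
3. *If it is a countable union of finite-dimensional classes, some learner has $\mathbb EL(\hat f)=o(1/N)$ for every law. For every positive $R(N)=o(1/N)$, every learner has a law with $\limsup \mathbb EL(\hat f)/R(N)=\infty$.*
4. *Otherwise, for every positive $R(N)\to0$, every learner has a law with $\limsup\mathbb EL(\hat f)/R(N)=\infty$.*

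## 5 Examples

Let $K=2$, with tail class $t$, background $b$ and $n_t\le n_b$, under the count assumption of Theorem 1.

**Linear heads.** For affine halfspaces in $\mathbb Q^r$ with $4\le r\le n_t$, the minimax risk is $\Theta(r/n_t)$. The upper bound follows from Proposition 1 with $d=r+1$.

For the lower bound, any $\lfloor r/2\rfloor$ points of the moment curve are cut off by an inequality $-\prod_i(z-z_i)^2\ge0$. Reserve the anchors, and put $q=\lfloor r/2\rfloor-1$. The $q$-subsets of $q+\lfloor n_b\rfloor$ further points form a swap graph of density $q\lfloor n_b\rfloor/2$.

**Box backgrounds.** Suppose the background is an axis-parallel box in $\mathbb Q^r$. Then $s_{b\to t}\le2r$, because each point of a star is the unique extreme point in some signed coordinate direction. The risk is $O(r/n_b)$, with no dependence on the tail count.

**Interval objects.** Suppose the tail is an interval of $\mathbb Q$. All masks in $\mathcal H_w$ contain the tail anchor, so both star numbers are at most 2. The risk is $\Theta(1/(n_tn_b))$. In contrast, the pixel error of this class cannot decay faster than $1/N$ for all fixed laws [16].

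**Selecting a scorer is suboptimal.** Take two anchors, a third point $x$, and two masks that differ only at $x$. Let each image contain one pixel of each class, and give $x$ mass $1/N$ in its true class. With probability at least $1/4$, only the anchors are seen. Any rule that selects one of the two indicator scorers therefore has worst-case risk $\Omega(1/N)$, whatever loss it minimizes. The average of the two scorers has risk zero.

## 6 Conclusion

In the realizable setting, the cost of learning pixel-level AUC is governed by the density of label swaps. For nondegenerate finite-dimensional mask classes, the count of a class enters at first order exactly when that class is hard. For a fixed law, the risk is $o(1/N)$ in either case.

We have not optimized the dependence on $K$. The noise guarantee has a multiplicative constant and is not an excess-risk bound. Efficient algorithms, and Theorem 4 on uncountable domains, remain open.

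# Appendix

## A Symbol Definitions

| Notation | Description |
|---|---|
| $N$, $K$ | Numbers of images and classes |
| $P_c$, $n_c$ | Distribution and effective count of class $c$ |
| $\mathcal H$, $d$ | Mask class and its dimension |
| $w$, $\mathcal H_w$ | Anchor and the masks consistent with it |
| $D_{ab}$, $s_{a\to b}$ | Swap density and directed star number |
| $m_c$ | Size of a thinned sample from $P_c$ |
| $\succeq$ | A *comparison*: a relation with $z\succeq z'$ or $z'\succeq z$ for all $z,z'$ |
| $\ell_{ab}$ | Loss $\mathbb P(X_b\succeq X_a)$ of the comparison for the pair $(a,b)$ |

Samples are lists, and counts include multiplicity.

## B The Minimax Risk and Its Proof

### B.1 Preliminary Lemmas

**Lemma 1 (Known results).**

(a) [8] *If $F\subseteq\{0,1\}^q$ has VC dimension at most $v$, the subgraph of the cube induced by $F$ has an orientation with all out-degrees at most $v$.*

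(b) [19] *For finitely many labels, finite Natarajan dimension implies finite graph dimension.*

(c) [20] *A binary class of VC dimension $v$ has a learner whose error on $r$ realizable examples is $O((v+\log(1/\delta))/r)$ with probability at least $1-\delta$, for every $\delta$. Its expected squared error is therefore $O((v+1)^2/r^2)$.*

The Natarajan dimension of $\mathcal H$ is at most $\binom K2d$. By (b), if $d<\infty$, each class $\{\mathbf 1[h=a]:h\in\mathcal H\}$ has VC dimension at most some finite $d'=d'(d,K)$.

**Lemma 2.** *Let $\succeq$ be a comparison and $t\ge0$. In any list, at most $2t+1$ entries $z$ satisfy $z\succeq z'$ for at most $t$ other entries $z'$. The same holds with the relation reversed.*

*Proof.* If there are $q\ge1$ such entries, then $q(q-1)/2\le qt$. ∎

**Lemma 3 (Thinning).** *Let $N\ge K$. From the images one can extract lists which, given their lengths, consist of mutually independent draws from $P_1,\dots,P_K$. List $c$ has length at least $n_c/(4K)$, except with probability at most $e^{-n_c/(16K)}$.*

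*Proof.* Allocate $\lfloor N/K\rfloor\ge N/(2K)$ separate images to each class. For an image allocated to $c$, draw $i$ uniformly from $[M_c]$ and output its $i$-th class-$c$ pixel, if there is one. The probability of an output in $A$ is $(\mathbb E\nu_c/M_c)P_c(A)$. The length is binomial with mean at least $n_c/(2K)$, and Chernoff's bound applies. ∎

### B.2 Key Lemmas

**Lemma 4 (From swaps to comparisons).** *In the realizable case, given an anchor with $w_c\sim P_c$ and $m_c$ further draws from each $P_c$, one can construct a comparison with*
$$\mathbb E\,\ell_{ab}\le\frac{2D_{ab}(\mathbf m+\mathbf 1)}{(m_a+1)(m_b+1)}.$$

*Proof.* Write $D=D_{ab}(\mathbf m+\mathbf 1)$. Every nonempty subgraph of $G_{ab}(w,S,\mathbf m+\mathbf 1)$ has a vertex of degree at most $2D$. Removing such vertices one at a time gives an orientation with out-degrees at most $2D$. Fix one orientation for each $(w,S)$.

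Call a point *known* if it occurs in the anchor or the sample. Let $\kappa(z)$ be $1$ for a known point of class $a$, $-1$ for any other known point, and $0$ otherwise. If $z=z'$, or one of them is known, put $z\succeq z'$ exactly when $\kappa(z)\ge\kappa(z')$.

Otherwise, let $S$ be the set consisting of $z$, $z'$ and the non-anchor sample points. Extend the observed labels to $S$ in two ways: $y$ gives $(z,z')$ the labels $(a,b)$, and $y'$ gives them $(b,a)$.

- If both are vertices, choose the head of the edge between them.
- If only one is a vertex, choose it.
- If neither is a vertex, choose both.

Put $z\succeq z'$ exactly when $y$ is chosen.

Now add the test points $X_a,X_b$ to their class samples, and condition on $w$ and the resulting multisets. This fixes $S$ and the vertex $y^*=h^*|_S$. The test pair is uniform over the $(m_a+1)(m_b+1)$ pairs of entries.

If either test point is known, then $\kappa(X_a)>\kappa(X_b)$, and there is no error. Otherwise each test point occurs only once, and an error requires their swap to be an out-edge of $y^*$. Distinct such pairs give distinct edges, so at most $2D$ pairs cause an error. ∎

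**Lemma 5 (From comparisons to scores).** *Let comparisons with losses $\ell_{ab}$ be given, with no realizability assumption. From fresh samples $A_c\sim P_c^{m_c}$ one can construct a scorer with*
$$\mathbb E\,L(f)\le(K-1)\operatorname*{avg}_{a\ne b}\Big[5\ell_{ab}+\frac1{(m_a+1)(m_b+1)}\Big].$$

*Proof.* Fix $a$. For $c\ne a$, write $\succeq_c$ for the comparison of the pair $(a,c)$, and define
$$v_c(z)=\#\{x\in A_a:z\succeq_cx\},\qquad u_c(z)=\#\{x\in A_c:x\succeq_cz\},$$
$$W(z)=\min_{c\ne a}v_c(z),\qquad U(z)=\max_{c\ne a}\frac{u_c(z)}{m_c+1},\qquad f^{(a)}=W-U.$$
Since $W$ is an integer and $0\le U<1$, the error event $f^{(a)}(X_a)\le f^{(a)}(X_b)$ implies
$$W(X_a)\le W(X_b)\le v_b(X_b).$$

*Case 1: $v_b(X_b)\ge1$.* Let $\bar v$ count the entries $x$ of $A_a\cup\{X_a\}$ with $X_b\succeq_bx$. Then $\mathbb E\bar v=(m_a+1)\ell_{ab}$. An error in this case implies that $\bar v\ge1$ and $v_c(X_a)\le\bar v$ for some $c$.

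Condition on $X_b$ and on the multiset $A_a\cup\{X_a\}$, which fixes $\bar v$. By Lemma 2, the conditional probability is at most
$$\mathbf 1[\bar v\ge1]\,\frac{(K-1)(2\bar v+1)}{m_a+1}\le\frac{3(K-1)\bar v}{m_a+1}.$$
This case contributes at most $3(K-1)\ell_{ab}$.

*Case 2: $v_b(X_b)=0$.* An error now implies $W(X_a)=W(X_b)=0$ and $U(X_b)\le U(X_a)$. Let $\bar U\ge U(X_a)$ be the value obtained by adding $X_b$ to $A_b$ while keeping the denominators. Then $\mathbb E\bar U\le\sum_{c\ne a}\ell_{ac}$, and an error implies $u_b(X_b)\le(m_b+1)\bar U$.

Condition on $X_a$, on all $A_c$ with $c\ne b$, and on the multiset $A_b\cup\{X_b\}$. This fixes $\bar U$ and $W(X_a)$. Lemma 2 bounds the conditional probability by
$$\mathbf 1[W(X_a)=0]\Big(2\bar U+\frac1{m_b+1}\Big).$$
Lemma 2 with $t=0$ also gives $\mathbb P(W(X_a)=0)\le(K-1)/(m_a+1)$.

Together, the two cases give
$$\mathbb EL_{ab}(f)\le3(K-1)\ell_{ab}+2\sum_{c\ne a}\ell_{ac}+\frac{K-1}{(m_a+1)(m_b+1)}.$$
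Averaging over $a\ne b$ proves the lemma. ∎

### B.3 Proof of Theorem 1

**Upper bound.** Put $m_c=\lfloor n_c/(12K)\rfloor\ge1$. Then
$$2m_c+1\le \frac{n_c}{4K},\qquad \frac{n_c}{12K}\le m_c+1\le n_c.$$
By Lemma 3, there are enough draws for an anchor and two samples of sizes $\mathbf m$, except with probability at most $K/N^2$. Apply Lemma 4 to the first sample and Lemma 5 to the second. Since $D_{ab}$ is nondecreasing in each count,
$$\mathbb EL(\hat f)\le144K^3\operatorname*{avg}_{a\ne b}\frac{10D_{ab}(\mathbf n)+1}{n_an_b}+\frac K{N^2}.$$
The stated bound follows because $n_an_b\le N^2$.

**Lower bound.** Fix $a\ne b$ and a nonempty subgraph $(V,E)$ of some $G_{ab}(w,S,\mathbf n)$. For $y\in V$, let $P^y_c$ put mass $1/(2n_c)$ on each point of $y^{-1}(c)$ and the remaining mass on $w_c$.

To generate an image, do the following independently for each $c$: with probability $p_c$, include $M_c$ copies of one draw from $P_c^y$. This law is realizable and has profile $\mathbf p$.

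Consider an edge $yy'$ that swaps $x$ and $x'$. Under either law, neither point appears in the training set with probability $(1-\frac1{2N})^{2N}\ge\frac14$. The two laws of the training set coincide on this event.

Every scorer satisfies $f^{(a)}(x)\le f^{(a)}(x')$ or the reverse inequality. It therefore errs on this pair under at least one of the two laws, at a cost of $1/(4n_an_b)$ in $L_{ab}$. Different edges at a vertex use different pairs, so
$$\frac1{|V|}\sum_{y\in V}\mathbb E_yL_{ab}(\hat f)\ge\frac{|E|}{16|V|\,n_an_b}.$$
Use $L\ge L_{ab}/K^2$, take the supremum over subgraphs, and bound the maximum over $(a,b)$ below by the average. ∎

## C Proofs for Sensitivity to the Tail

### C.1 Proof of Proposition 1

A star of size $\sigma_{ab}\ge2$ gives a clique of that size in a swap graph. Its density is $(\sigma_{ab}-1)/2$. The same holds for $\sigma_{ba}$, which proves the lower bound.

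Call a point *active* at a vertex $y$ if some edge at $y$ swaps it. The active points labeled $a$ form an $a\to b$ star, witnessed by the neighbors of $y$. Hence there are at most $\sigma_{ab}$ of them. Likewise, at most $\sigma_{ba}$ active points are labeled $b$. All degrees are therefore at most $\sigma_{ab}\sigma_{ba}$, which gives the product bound.

Within a connected component, the set $S_0$ of points labeled $a$ or $b$ is fixed, and so is the number of $a$ labels. For $z\in S_0$, deleting coordinate $z$ is thus injective on the component. Its image is a binary family of VC dimension at most $d$, in which every edge that swaps $z$ becomes a cube edge. Orient this family by Lemma 1(a).

Assign each swap edge to one of its two points $z$, and give it the orientation obtained for $z$. Each active point contributes at most $d$ out-edges at a vertex. All out-degrees, and hence all subgraph densities, are at most $d(\sigma_{ab}+\sigma_{ba})$. ∎

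### C.2 Two Lemmas for Noisy Labels

**Lemma 6.** *Fix an anchor $w$, a list of points and $t\ge0$. Call an entry flippable if some mask in $\mathcal H_w$ labels it $a$ and labels all but at most $t$ of the other entries $b$. At most $(2t+1)s_{b\to a}$ entries are flippable.*

*Proof.* Suppose there are $q$ flippable entries, and choose one witness for each. Join an entry to the other flippable entries that its witness does not label $b$. This graph has average degree at most $2t$. By Turán's theorem it has an independent set of size at least $q/(2t+1)$. Such a set is a $b\to a$ star. ∎

**Lemma 7.** *Let a binary class have VC dimension $v$ and contain a function with error at most $\eta$. Some learner that does not know $\eta$ has expected error $O(\eta+(v+1)/r)$ from $r$ examples.*

*Proof.* Put the training points and the test point in random order. For $y\in\{0,1\}^{r+1}$, let $\rho(y)$ be its Hamming distance from the patterns of the class on this list. If $\{\rho\le j\}$ shatters $q$ coordinates, Sauer's lemma gives $2^q\le\binom q{\le v}\binom q{\le j}$, so $q=O(v+j)$.

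Every cube edge lies in one of the shells $\{\rho\le1\}$ or $\{2^i\le\rho\le2^{i+1}\}$, $i\ge0$. Every vertex lies in at most two shells. Applying Lemma 1(a) to each shell orients the cube with out-degree $O(v+1+\rho(y))$ at $y$.

The training labels specify an edge, and we predict according to its head. The true labeling has expected distance at most $\eta(r+1)$, so exchangeability gives the claimed error. Taking the majority prediction over orders removes the randomness and at most doubles the error. ∎

### C.3 Proof of Theorem 2

**Lower bound.** Nondegeneracy gives $D_{ab}\ge1/2$. If $s_{a\to b}=\infty$, Proposition 1 gives $D_{ab}\ge n_a/4$. Now apply Theorem 1.

**Upper bound.** It suffices to prove the bound for every $\eta$ such that some $h^*\in\mathcal H$ has $P_c(h^*\ne c)\le\eta$ for all $c$.

Draw an anchor and training lists $T_c$ of sizes $m_c$ as in Appendix B.3. We have $h^*\in\mathcal H_w$ except with probability at most $K\eta$, so assume this. By Lemma 5, it is enough to bound each $\mathbb E\ell_{ab}$ by $O(\eta+\psi(\mathbf n))$.

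With $\min\emptyset=\infty$, define
$$u(z)=\min_{h\in\mathcal H_w,\ h(z)=a}\#\{x\in T_b:h(x)\ne b\},\qquad v(z)=\min_{h\in\mathcal H_w,\ h(z)=b}\#\{x\in T_a:h(x)\ne a\}.$$
Let $j_c$ count the mistakes of $h^*$ on $T_c\cup\{X_c\}$, so that $\mathbb Ej_c\le\eta(m_c+1)$. Except with probability at most $2\eta$, the mask $h^*$ is correct on both test points, and then
$$u(X_a)\le j_b,\qquad v(X_b)\le j_a.\tag{1}$$

Condition on the multisets $T_a\cup\{X_a\}$ and $T_b\cup\{X_b\}$. The numbers $j_a,j_b$ are now fixed, and the two test positions are independent and uniform. Lemma 6 gives
$$\mathbb P(u(X_b)\le t)\le\frac{(2t+1)s_{b\to a}}{m_b+1},\qquad \mathbb P(v(X_a)\le t)\le\frac{(2t+1)s_{a\to b}}{m_a+1}.\tag{2}$$

*Both star numbers are at most $s<\infty$.* Put $z\succeq z'$ when $u(z)+v(z')\le u(z')+v(z)$. Under (1), an error implies $u(X_b)+v(X_a)\le j_a+j_b$.

- If $j_a=j_b=0$, then (2) bounds its probability by $s^2/((m_a+1)(m_b+1))$.
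- If $j_b\ge\max\{j_a,1\}$, it implies $u(X_b)\le2j_b$, which has probability at most $5sj_b/(m_b+1)$.
- The remaining case is symmetric.

Hence $\mathbb E\ell_{ab}=O(\eta+1/(n_an_b))$.

*Exactly one star number is finite.* By symmetry, let $s_{b\to a}=s<\infty=s_{a\to b}$, so that $b$ is hard. Put $z\succeq z'$ when $u(z)\le u(z')$. Under (1), an error implies $u(X_b)\le j_b$. By (2), this has probability at most $s(2\eta+1/(m_b+1))$.

*Neither star number is finite.* Both classes are hard. Fair coin flips produce $\min\{m_a,m_b\}$ independent examples from the equal mixture of the two classes, labeled $1$ for $a$ and $0$ for $b$. Apply Lemma 7 to $\{\mathbf 1[h=a]:h\in\mathcal H\}$, and compare points by their predicted labels. An error requires a misclassified test point, so $\mathbb E\ell_{ab}=O(\eta+1/n_a+1/n_b)$. ∎

## D Proofs for Learning Curves

For a fixed law, let $m$ be the length of the shortest list in Lemma 3. There is $c>0$ such that $m\ge cN$ except with exponentially small probability. For upper bounds it is therefore enough to work with $m$ independent draws per class. The learner does not need to know the profile.

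### D.1 Proof of Theorem 3

By Lemma 5, it suffices to achieve $\mathbb E\ell_{ab}=o(1/m)$ for each pair. Put
$$\mu=\tfrac12(P_a+P_b),\qquad \mathcal G=\{\mathbf 1[h=a]:h\in\mathcal H\},\qquad g^*=\mathbf 1[h^*=a].$$
With $r$ proportional to $m$, use disjoint parts of the data to obtain:

- a classifier $\hat g$ from Lemma 1(c), trained on $r$ draws from $\mu$;
- the set $V\subseteq\mathcal G$ consistent with $r$ further draws from $\mu$;
- $r$ independent tuples from $\mu^j$, for each $0\le j\le d'$;
- empirical measures $\hat P_a,\hat P_b$, each based on $r$ draws.

Let $F_j$ be the fraction of the $j$-tuples shattered by $V$. Let $F_j(z)$ be the fraction shattered by $\{g\in V:g(z)=1\}$. The empty tuple is shattered by any nonempty class. Define
$$T_j=\{z:F_j(z)\ge F_j/2\}.$$

**Step 1: one of the sets $T_j$ separates the classes.** This step follows [15]. Let $B(\varepsilon)=\{g\in\mathcal G:\mu(g\ne g^*)\le\varepsilon\}$. Let $\Sigma_j(\varepsilon)$ be the set of $j$-tuples that it shatters, and put $\Sigma_j=\bigcap_{\varepsilon>0}\Sigma_j(\varepsilon)$.

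Let $k\le d'$ be the largest index with $\gamma:=\mu^k(\Sigma_k)>0$. We claim that
$$\mathbb P\big(P_a(T_k)=1\big)\to1,\qquad P_b(T_k)\to0\text{ in probability}.\tag{3}$$

Fix $S\in\Sigma_k$, and let $Z$ be an independent draw from $P_a$ or $P_b$. For every $\varepsilon$, some $2^k$ functions in $B(\varepsilon)$ shatter $S$. They all lie in $V$ and agree with $g^*$ at $Z$, except with probability at most $2^k(r+2)\varepsilon$. Letting $\varepsilon\to0$ shows that
$$\{g\in V:g(Z)=g^*(Z)\}\text{ shatters }S\text{ almost surely}.\tag{4}$$

By VC uniform convergence, $\mathbb P(V\subseteq B(\varepsilon))\to1$ for each $\varepsilon>0$. Together with (4), this gives $F_k\to\gamma$ in probability.

By (4) and Fubini's theorem, almost surely, $F_k(z)$ is at least the fraction of sampled tuples in $\Sigma_k$ for $P_a$-almost every $z$. That fraction also tends to $\gamma$. This proves the first part of (3).

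Now let $Z\sim P_b$. If $S\in\Sigma_k$ is shattered by $\{g\in V:g(Z)=1\}$, then (4) shows that $V$ shatters $(S,Z)$ almost surely. Hence
$$\mathbb EF_k(Z)\le\mathbb P(V\not\subseteq B(\varepsilon))+\mu^k\big(\Sigma_k(\varepsilon)\setminus\Sigma_k\big)+2\mu^{k+1}\big(\Sigma_{k+1}(\varepsilon)\big).$$
Let $r\to\infty$ and then $\varepsilon\to0$. The right side tends to zero by the maximality of $k$. Since $F_k\to\gamma>0$, Markov's inequality gives the second part of (3).

**Step 2: avoiding the unknown index.** Define
$$\lambda(z)=\min\{\hat P_b(T_j):z\in T_j\},$$
with $\lambda(z)=2$ if $z$ lies in no $T_j$. Put $\beta=\hat P_b(T_k)$. When $P_a(T_k)=1$, we have $\lambda(X_a)\le\beta$ almost surely. Moreover,
$$P_b(\lambda\le\beta)\le\sum_{j=0}^{d'}\big(\beta+|\hat P_b(T_j)-P_b(T_j)|\big)\to0\quad\text{in probability}.$$
Let $\xi=P_b(\lambda\le\beta)$ if $P_a(T_k)=1$, and $\xi=1$ otherwise. Then $\mathbb E\xi\to0$. Construct $\lambda'$ and $\xi'$ in the same way, exchanging $a$ with $b$ and $1$ with $0$.

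**Step 3: the comparison.** Compare points by the score
$$\varphi(z)=\begin{cases}1+\lambda'(z),&\hat g(z)=1,\\-1-\lambda(z),&\hat g(z)=0.\end{cases}$$
Let $e_a,e_b$ be the errors of $\hat g$ under $P_a,P_b$. A pair is misordered only in one of three ways:

- both points are misclassified;
- $X_a$ is misclassified and $\lambda(X_b)\le\lambda(X_a)$;
- $X_b$ is misclassified and $\lambda'(X_a)\le\lambda'(X_b)$.

Thus $\ell_{ab}\le e_ae_b+e_a\xi+e_b\xi'$. By Lemma 1(c), the first term has expectation $O(r^{-2})$. Since $\hat g$ is independent of $\xi$ and $\xi'$, the other two have expectation $o(1/r)$. ∎

### D.2 Proof of Theorem 4

**Upper bounds.** Write $\mathcal H^+=\bigcup_i\mathcal H_i$ with classes of the relevant type, and replace each by its closure in the compact space $[K]^{\mathcal X}$. Closure preserves finite restrictions, so it preserves nestedness, star numbers and dimension.

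Let $i^*$ be the first index whose class contains a mask that is correct on the whole support of the law. By compactness, each earlier class is inconsistent with some finite part of that support. These finitely many points are all observed, except with probability at most $Ce^{-cN}$. Outside this event, the first class consistent with the training set is $\mathcal H_{i^*}$.

We run the learner for the first consistent class. It remains to give a learner for a single class of each type.

For a nested class, write $x\preceq_cx'$ if every mask that labels $x$ by $c$ also labels $x'$ by $c$. This is a total preorder. With $\mathcal X=\{x_1,x_2,\dots\}$, the scorer
$$f^{(c)}(x)=\sum_{i:\,x_i\preceq_cx}2^{-i}$$
has zero risk under every realizable law.

For finite star numbers, Proposition 1 bounds the swap densities uniformly, so Lemmas 4 and 5 give $O(m^{-2})$. For finite dimension, use Theorem 3.

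**Lower bounds.** Call a class *small* if it is nested (for case 2), has finite star numbers (for case 3), or has finite dimension (for case 4). In the case under consideration, $\mathcal H^+$ is not a countable union of small classes.

*Step 1: a subclass that is nowhere small.* A *cylinder* fixes the labels of finitely many points, and there are countably many cylinders. Remove from $\mathcal H^+$ every cylinder whose intersection with $\mathcal H^+$ is a countable union of small classes.

The removed part is itself such a union, so the remainder $\mathcal H^*$ is nonempty. No nonempty intersection of $\mathcal H^*$ with a cylinder is small, since that cylinder would have been removed.

*Step 2: gadgets.* A *gadget* consists of a finite set $S$, a class $c$, and a $\Delta$-regular graph on labelings of $S$, with the following properties:

- Adjacent labelings differ at exactly two points. Each labeling gives class $c$ to exactly one of them, and they choose different ones.
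- Distinct edges at a vertex use distinct pairs of points.
- No point of $S$ has a constant label.

Each nonempty intersection of $\mathcal H^*$ with a cylinder realizes all the labelings of the following gadgets.

| Case | Labelings | Points | $\Delta$ |
|---|---|---|---|
| 2 | Two witnesses of non-nestedness | $2$ | $1$ |
| 3 | A star of any size $q\ge2$ | $q$ | $q-1$ |
| 4 | Balanced labelings of a shattered set, for any $q\ge1$ | $2q$ | $q^2$ |

*Step 3: scales.* Set $N_0=2$. Choose increasing $N_j\ge6$ and gadget sizes $z_j$ such that
$$z_j/N_j\le2^{-j}/N_{j-1}.$$
In case 2, $z_j=2$. In case 3, use $q=2+\lceil jN_j^2R(N_j)\rceil$. In case 4, use $q=1+\lceil N_j\sqrt{jR(N_j)}\rceil$.

For fixed $j$, the ratio $z_j/N_j$ tends to zero as $N_j\to\infty$, so these choices are possible. In cases 3 and 4, the degree satisfies $\Delta_j\ge jN_j^2R(N_j)$.

*Step 4: a random law.* Start with the cylinder fixing an anchor of some mask in $\mathcal H^*$. At level $j$, take a gadget of size $z_j$ realized by $\mathcal H^*$ in the current cylinder. Choose one of its labelings uniformly and add it to the cylinder. The gadget's points are new, since their labels were not yet fixed. By compactness, some mask in $\mathcal H$ realizes the whole infinite path.

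Let an image be a single labeled pixel. Give each level-$j$ point probability $1/N_j$, and divide the remaining mass, which is at least $1/2$, equally among the anchor points. This law is realizable. The total mass of the levels deeper than $j$ is at most $1/N_j$ and does not depend on the path.

*Step 5: the risk.* Fix the path through level $j-1$ and an edge of the level-$j$ gadget. A sample of size $N_j$ avoids both points of that edge and all deeper levels with probability at least
$$(1-3/N_j)^{N_j}\ge2^{-6}.$$
On this event, the sample has the same law under both endpoints of the edge. The score $f^{(c)}$ misorders the pair under at least one of them.

Given the whole path, let $Z_j\in[0,1]$ be the expected fraction of misordered pairs among the $\Delta_j$ edges at the chosen labeling, for sample size $N_j$. Summing over the edges of the regular graph gives $\mathbb EZ_j\ge2^{-7}$. By the reverse Fatou lemma, some path has $\limsup_jZ_j\ge2^{-7}$.

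Each level-$j$ point has mass at least $1/N_j$ in its class distribution. For the law of this path and sample size $N_j$,
$$\mathbb EL(\hat f)\ge\frac{Z_j\Delta_j}{K^2N_j^2}.$$
Substituting the values of $\Delta_j$ from Step 3 proves all three lower bounds. ∎
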